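# Polynomial-Time Identification of Categorial Grammars from Disambiguated Strings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanazawa (1993) showed that all context-free languages become identifiable from positive data once the different uses of an ambiguous symbol are told apart, and left the complexity of such learning open. We show that lexical information of this kind permits learning in polynomial time, with the alphabet Σ part of the input. A rigid grammar in Gaifman normal form can be reconstructed, up to equivalence, from *any* set of its sentences whose vectors of symbol counts have full rank. Thus at most |Σ| unbracketed sentences and at most |Σ| conjectures are needed. For an arbitrary classical categorial grammar, polynomial-time learning is possible when uses are distinguished slightly more finely. Both results give learners from random sentences, with no assumption on the rule probabilities beyond a bound on expected sentence length. The method is to recover the free-group interpretation of the unknown lexicon by linear algebra.

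*Keywords and Phrases:* categorial grammar, free group, identification in the limit, PAC learning, positive data, very simple grammar.

## 1 Introduction

What must a learner be told, besides the sentences themselves, in order to acquire a context-free language quickly? Sentences alone are not enough, however much time is allowed (Gold 1967). Sentences with suitable constituent structures are enough. Sakakibara (1992) learns a normal form of context-free grammars from unlabeled trees in polynomial time, and Buszkowski and Penn (1990) compute categorial grammars from functor-argument structures by unification. But the structures are a large part of what has to be learned.

Kanazawa (1993, section 5.2) proposed a purely lexical alternative. Each occurrence of a word carries an arbitrary subscript saying which of its lexical entries is meant, and the learner sees neither types nor brackets. The subscripted strings form the language of a *rigid* grammar, one with a single type per symbol, and he proved that rigid grammars are identifiable in the limit from strings. His algorithm searches through all structures of the input strings. It remained unclear whether subscripts can replace trees without a loss of efficiency.

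Learning rigid grammars from strings is NP-hard if every conjecture must be consistent with the data (Costa Florêncio 2002). Seginer (2002) gave a fast algorithm for alphabets of two symbols. The work closest to ours concerns *very simple grammars*, which are the unidirectional first-order rigid grammars. Yokomori (2003) searches among the solutions of linear equations for the arities of the symbols, in time polynomial for a fixed alphabet. Yoshinaka (2009) proved negative results on efficiency and gave a different efficient learner, which is not consistent. In Kanazawa's setting the alphabet is the whole lexicon, so the dependence on its size is essential.

We prove that linear independence of the examples is all that is needed. For a very simple grammar, every sample whose count vectors have full rank determines the language, and an equivalent grammar can be computed from it in polynomial time. The sample need not contain any short or specially chosen sentence. We know of no earlier algorithm with this guarantee. We then treat a two-directional class, the *polarized* grammars, into which every classical categorial grammar can be disambiguated without changing its parses. These are a kind of rigid link grammar (Sleator and Temperley 1991), for which identifiability in the limit is known (Béchet 2003).

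Our tool is the interpretation of types in a free group, which refines the count invariants of van Benthem (1991) and was used by Pentus (1993). Ordinarily one computes it from a given lexicon. We compute it from strings. Full rank makes a certain system of matrix equations uniquely solvable, one diagonal at a time, and the solutions reveal the order in which types are combined. Section 5.2 describes the rigid grammars that our results do not cover.

## 2 Preliminaries

### 2.1 Learning from Positive Data

A learner receives an enumeration of a language and issues conjectures. It *identifies the language in the limit* if, on every enumeration, it issues a last conjecture and that conjecture is correct. It has *polynomial update time* if it processes each string in time polynomial in the total length of the data so far.

A *factor* of a string is a contiguous substring. The *count vector* of $w\in\Sigma^*$ lists the number of occurrences of each symbol in $w$. The *rank* of a set of strings is the dimension of the rational vector space spanned by their count vectors. Throughout, $n=|\Sigma|$.

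### 2.2 Classical Categorial Grammars

Types are built from primitive types, among them the sentence type $t$, by $/$ and $\backslash$. A grammar $G$ assigns finitely many types to each symbol. Its language $\mathrm L(G)$ consists of the strings, called *sentences*, for which some choice of assigned types reduces to $t$ by the rules $B/A,\,A\Rightarrow B$ and $A,\,A\backslash B\Rightarrow B$. The grammar is *$k$-valued* if no symbol has more than $k$ types, and *rigid* if it is 1-valued.

A grammar is *first-order* if $A$ is primitive in each of its subtypes $B/A$ and $A\backslash B$. A first-order rigid grammar amounts to a context-free grammar with exactly one rule
$$h(a)\to\alpha_a\,a\,\beta_a$$
for each $a\in\Sigma$. Here $h(a)$ is a primitive type, the *head* of $a$, and $\alpha_a,\beta_a$ are the strings of its left and right arguments. A *yield* of a primitive type is a terminal string derived from it.

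Until section 5, 'grammar' means a first-order rigid grammar in which every symbol occurs in some sentence. Unused symbols can always be discarded. We write $\mathrm{Pr}$ for the set of primitive types of the grammar and put $p=|\mathrm{Pr}|$.

**Definition** A grammar is *unidirectional* if every $\alpha_a$ is empty. It is *polarized* if $\mathrm{Pr}$ can be divided into *left* and *right* types so that each $\alpha_a$ consists of left types, each $\beta_a$ consists of right types, and $t$ is a right type.

Unidirectional grammars are polarized. A polarized grammar may be left recursive, right recursive and self-embedding. The learner is not told the division.

**Definition** A finite set $D\subseteq\mathrm L(G)$ *spans* $G$ if it has the same rank as $\mathrm L(G)$. We write $\ell$ for the greatest length of a string in $D$.

A spanning sample contains every symbol and has a spanning subset of at most $n$ sentences. Every enumeration of $\mathrm L(G)$ eventually spans $G$.

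**Theorem 1 (Main Theorem)**

(a) *From any sample that spans a unidirectional first-order rigid grammar $G$, an equivalent grammar of the same kind can be computed in deterministic polynomial time. These grammars are identifiable in the limit with polynomial update time and at most $n$ conjectures.*

(b) *From any sample $D$ that spans a polarized grammar $G$, a polynomial-time recognizer for a language $H_D$ with $D\subseteq H_D\subseteq\mathrm L(G)$ can be computed in randomized polynomial time. If sentences rejected by the current recognizer are added to the sample one at a time, the recognizer becomes exact after at most $n\ell$ additions, where $\ell$ refers to the original sample.*

Randomized algorithms may fail with a prescribed probability $\delta$. In Theorem 1(b) the time is polynomial in $\log(1/\delta)$.

A *probabilistic grammar* gives each rule a positive probability $\theta_a$, with sum 1 over the symbols of each head. We assume that derivations terminate with probability 1, and write $\pi$ for the resulting distribution on sentences. As in Clark and Thollard (2004), examples are drawn from a probabilistic version of the target.

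**Theorem 2** *Let $G$ be a probabilistic polarized grammar with expected sentence length at most $\mu$. Given $n,\mu,\varepsilon,\delta$ and independent random sentences, one can compute, with probability at least $1-\delta$ and in time polynomial in $n,\mu,1/\varepsilon,1/\delta$, a polynomial-time recognizer for a language $H\subseteq\mathrm L(G)$ with $\pi(H)\ge1-\varepsilon$.*

*For unidirectional $G$, one can compute within the same bounds a probabilistic unidirectional grammar $G'$ with $\mathrm L(G')\subseteq\mathrm L(G)$ whose distribution is within $\varepsilon$ of $\pi$ in total variation distance.*

## 3 Recovering the Group Interpretation

In this section $G$ need not be polarized, and it may be structurally ambiguous.

### 3.1 Definitions of Basic Notions

Let $\Gamma$ be the free group on $\mathrm{Pr}$. Define a homomorphism $\varphi:\Sigma^*\to\Gamma$ by
$$\varphi(a)=\alpha_a^{-1}\,h(a)\,\beta_a^{-1}.$$
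We call $\varphi(w)$ the *value* of $w$. By induction on derivations, every yield of $X$ has value $X$. In particular, every sentence has value $t$, and the values of the symbols generate $\Gamma$.

Functions $f:\Sigma\to\mathbb Q$ and $v:\mathrm{Pr}\to\mathbb Q$ are extended additively to $\Sigma^*$ and $\Gamma$. The *abelian image* of $g\in\Gamma$ is its vector of exponent sums in $\mathbb Q^{\mathrm{Pr}}$.

**Lemma 1** *$\mathrm L(G)$ has rank $n-p+1$. If $D$ spans $G$, then $f:\Sigma\to\mathbb Q$ is constant on $D$ if and only if $f=v\circ\varphi$ for some $v$.*

PROOF. Suppose that $f$ vanishes on $\mathrm L(G)$. The yields of $X$ are interchangeable in some sentence, so $f$ has a constant value $v(X)$ on them. The rules give $f=v\circ\varphi$, and $v(t)=0$. Conversely, every such function vanishes on $\mathrm L(G)$. Since $v\mapsto v\circ\varphi$ is injective, these functions form a space of dimension $p-1$. This gives the rank.

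Every $v\circ\varphi$ is constant on $D$. If $f$ is constant on $D$, subtract a function $v\circ\varphi$ with the same constant value. The difference vanishes on $D$, hence on $\mathrm L(G)$, and the first paragraph applies. ■

**Definition** The set of points *visited* by $w$ is $V(w)=\{\varphi(x)\mid x\text{ is a prefix of }w\}$.

The *Cayley tree* of $\Gamma$ has the edges $\{g,gX\}$ for $g\in\Gamma$ and $X\in\mathrm{Pr}$. A constituent of type $X$ preceded by the prefix $x$ determines the edge $\{\varphi(x),\varphi(x)X\}$.

**Lemma 2** *In any derivation of a sentence $s$, the edges determined by the $|s|$ constituents form a connected graph on $V(s)$. Consequently, every factor of $s$ has a value of reduced length at most $|s|$.*

PROOF. Join the two end positions of each constituent. By induction, all positions in a constituent are then connected. Indeed, the left arguments connect the positions before its head symbol, the right arguments connect those after it, and the constituent itself joins the two groups. Now map each position to the value of the prefix before it. ■

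### 3.2 Matrix Representations

Let $U_d$ be the group of upper triangular rational $d\times d$ matrices with 1's on the diagonal. The $(i,j)$ entry has *level* $j-i$. Let $E_{ij}$ be the matrix whose only nonzero entry is a 1 at $(i,j)$.

The next two lemmas are an effective version of a familiar principle: relations that are independent after abelianization determine the rational nilpotent quotients of a group (compare Stallings 1965).

**Lemma 3** *Consider $r$ group equations in $r$ unknowns, with constants from $U_d$. If the matrix of exponent sums of the unknowns is invertible, the system has exactly one solution in $U_d$.*

PROOF. In a product of members of $U_d$ and their inverses, an entry of level $k\ge1$ is the signed sum of the corresponding entries of the factors, plus a polynomial in entries of lower level. Suppose the lower levels have been fixed. For each position of level $k$, the equations then form a linear system whose coefficient matrix is the matrix of exponent sums. Induct on $k$. ■

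Call $B\subseteq\Sigma$ a *count basis* if the abelian images of the $\varphi(b)$, $b\in B$, form a basis of $\mathbb Q^{\mathrm{Pr}}$. If $D$ spans $G$, Lemma 1 gives us the abelian images up to a linear change of coordinates: evaluate a basis of the space of functions constant on $D$. So we can test their linear independence and find a count basis.

**Lemma 4 (Key Lemma)** *Let $D$ span $G$, and let $B$ be a count basis. Every assignment $B\to U_d$ has exactly one extension to a homomorphism $\rho:\Sigma^*\to U_d$ that is constant on $D$. Moreover:*

(i) *$\rho=\tau\circ\varphi$ for a homomorphism $\tau:\Gamma\to U_d$.*

(ii) *The entries of $\rho(w)$ of level $k$ are polynomials of degree at most $k$ in the assigned entries.*

(iii) *For an integer assignment, $\rho$ can be computed from $D$ and the assignment in polynomial time.*

PROOF. Choose $s_0,\dots,s_{n-p}\in D$ with independent count vectors. Consider the equations
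$$\rho(s_i)=\rho(s_0)\qquad(1\le i\le n-p)\tag{1}$$
in the $n-p$ unknowns $\rho(a)$, $a\notin B$. A vector in the kernel of their exponent matrix is a function $f$ that vanishes on $B$ and is constant on the $s_i$. By Lemma 1, $f=v\circ\varphi$, and $v=0$ because $B$ is a count basis. So (1) has exactly one solution, by Lemma 3.

Apply Lemma 3 again, now with unknowns $\tau(X)$ for $X\in\mathrm{Pr}$, and with the equations saying that $\tau(\varphi(b))$ is the matrix assigned to $b$. The resulting $\tau\circ\varphi$ extends the assignment and is constant on all of $\mathrm L(G)$. It is therefore the solution of (1). This proves existence, uniqueness and (i).

Solving (1) level by level gives (ii), since the levels of the entries in each monomial add up to $k$. It takes polynomially many arithmetic operations: at each level, multiply out (1) with the unknown entries set to zero and solve for the corrections.

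It remains to bound the numbers. Let $\Delta$ be the determinant of the exponent matrix. Let $R\ge1$ bound the absolute row sums of its inverse, and let $c\ge1$ bound the absolute values of the assigned entries. Put $C=6cR(\ell d)^2$. An entry of either side of (1) contains at most $(\ell d)^j$ monomials that are products of $j$ off-diagonal entries. Induction on $k$, summing over $j\ge2$, shows that the entries of level $k$ of each $\rho(a)$ have denominator dividing $\Delta^{2k-1}$ and absolute value at most $C^{2k-1}$. Both bounds have polynomially many digits. ■

### 3.3 An Explicit Interpretation

This subsection is needed only for the polarized case. It adapts the maximum spanning tree construction of join trees (Bernstein and Goodman 1981).

**Proposition 5** *From a sample that spans $G$, one can compute in randomized polynomial time an expression for each $\varphi(a)$ as a word in some free basis of $\Gamma$.*

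PROOF. Let $Q$ be the set of all $x^{-1}y$ with $x,y\in V(s)$ for some $s\in D$. Each member is given to us as the value of a factor or as its inverse.

We first test equalities in $Q$. Put $d=2\ell+1$, assign matrices with random integer entries to a count basis, and compute $\rho$. Equal members of $Q$ receive equal matrices, by Lemma 4(i). Suppose $g\ne g'$, and write $g^{-1}g'=X_1^{e_1}\cdots X_k^{e_k}$ with nonzero exponents and $X_i\ne X_{i+1}$. By Lemma 2, $k<d$. The representation
$$\tau(X)=I+\sum_{i:\,X_i=X}E_{i,i+1},$$
which goes back to Magnus (1935), gives $g^{-1}g'$ the $(1,k+1)$ entry $e_1\cdots e_k\ne0$. By uniqueness, $\tau\circ\varphi$ is one of the extensions in Lemma 4. Hence the matrices of $g$ and $g'$ differ in some entry by a nonzero polynomial of degree less than $d$ in the assigned entries. If these are uniform in $\{1,\dots,c\}$, the polynomial vanishes with probability at most $d/c$ (Schwartz 1980). Take $c$ large enough that all comparisons are correct with probability $1-\delta$.

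Give each $g\in Q$ the weight
$$W(g)=|\{(s,x)\mid s\in D,\ x\in V(s),\ xg\in V(s)\}|.$$
Call $C\subseteq Q$ independent if its members have linearly independent abelian images. The greedy algorithm finds an independent set of maximum total weight.

An independent $C$ generates a free subgroup of rank $|C|$, and so is a free basis of that subgroup. The edges $\{x,xg\}$ with $g\in C$ therefore form a forest on $\Gamma$. It follows that
$$\sum_{g\in C}W(g)\le\sum_{s\in D}(|V(s)|-1),$$
with equality exactly when these edges induce a connected graph on every $V(s)$. By Lemma 2, $C=\mathrm{Pr}$ attains equality. So does the greedy solution.

Each symbol $a$ occurs in some $s\in D$. A path in $V(s)$ between the points before and after this occurrence spells $\varphi(a)$ as a word in $C$. Thus $C$ generates $\Gamma$, and we have the required expressions. ■

From then on, equalities between values of arbitrary strings can be decided by free reduction.

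## 4 Proof of the Main Theorem

### 4.1 The Unidirectional Case

Let $G$ be unidirectional. A string $x$ admits at most one leftmost derivation $t\Rightarrow^*x\gamma$ with $\gamma\in\mathrm{Pr}^*$. We call $\gamma$ the *stack* after $x$. If $xz$ is a sentence, then $\gamma\Rightarrow^*z$, so the stack is $\varphi(z)$. Our plan is to compute each stack in the sample, with every primitive type replaced by a shortest yield.

To break ties, order the alphabet as $a_1,\dots,a_n$ and give $a_i$ the weight
$$\omega(a_i)=(\ell+1)^n+(\ell+1)^{i-1}.$$

**Lemma 6** *Let $D$ span $G$. Each $X\in\mathrm{Pr}$ has a unique yield $u_X$ of least weight. Let $c_X$ be its first symbol. Then $B=\{c_X\mid X\in\mathrm{Pr}\}$ is a count basis, every $u_X$ lies in $B^+$, and $B$ is computable from $D$ in polynomial time.*

PROOF. Each $X$ has a yield of length at most $\ell$. A string of that length is lighter than any string of length greater than $\ell$, and its weight determines its count vector. Suppose two lightest yields of $X$ began with different symbols $a$ and $b$. The first would then contain $b$, and hence a yield of $X$ as a proper factor, which is impossible. So the first symbol $c_X$ is unique. Induction on weight gives uniqueness of $u_X$ and
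$$u_X=c_X\,u(\beta_{c_X})\in B^+,$$
where $u$ is the homomorphism $Y\mapsto u_Y$. As $|B|=p$ and $\varphi(u_X)=X$, the set $B$ is a count basis.

Consider the linear program
$$\text{maximize }\sum_{s\in D}\ \sum_{z\text{ a suffix of }s}f(z)\quad\text{subject to: } f\text{ is constant on }D,\quad f(a)\le\omega(a)\ \ (a\in\Sigma).\tag{2}$$
A feasible $f$ has the form $v\circ\varphi$, and $v(X)=f(u_X)\le\omega(u_X)$. The choice $v(X)=\omega(u_X)$ for all $X$ is feasible, because $a\,u(\beta_a)$ is a yield of $h(a)$. The values of suffixes are stacks, and every $X$ occurs in one of them. So the objective is a combination of all the $v(X)$ with positive coefficients, and this choice is the unique optimum.

At the optimum, $f(a)=\omega(a)$ exactly when $a\,u(\beta_a)$ is a lightest yield, that is, when $a\in B$. Linear programs are solvable in polynomial time (Khachiyan 1979). ■

**Definition** For a suffix $z$ of a sentence, let $\sigma(z)=u(\varphi(z))\in B^*$.

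**Lemma 7** *For each suffix $z$ of a sentence in $D$, the string $\sigma(z)$ is computable from $D$ in polynomial time.*

PROOF. Given $y=b_1\cdots b_k\in B^+$, assign to each $b\in B$ the matrix $I+\sum_{i:\,b_i=b}E_{i,i+1}$ in $U_{k+1}$, and compute $\rho$. For $w\in B^*$, the $(1,k+1)$ entry of $\rho(w)$ counts the occurrences of $y$ as a subsequence of $w$. Since $z$ and $\sigma(z)$ have the same value, $\rho(z)=\rho(\sigma(z))$. So we can decide whether $y$ is a subsequence of $\sigma(z)$.

Starting from the empty string, insert one symbol at a time as long as the result remains a subsequence. The process can stop only at $\sigma(z)$. Since lightest yields are shortest, it takes at most $|z|$ rounds. ■

The strings $\sigma(z)$ do not show where one $u_X$ ends and the next begins. The algorithm finds boundaries that work as well as the true ones.

**Algorithm UG.**

- **input:** a sample $D$ that spans a unidirectional grammar.
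- **output:** an equivalent unidirectional grammar.

We illustrate the steps with $D=\{acbc,\ bdbc,\ adbcbc\}$.

1. Compute $B$ by solving (2). In the example, $B=\{b,c\}$.

2. For each $a\in\Sigma$, choose a suffix $az$ of a sentence in $D$. Compute $x_a=\sigma(az)$ and $y_a=\sigma(z)$, and let $c(a)$ be the first symbol of $x_a$. Also compute $\sigma(s)$ for one $s\in D$, and let $c_0$ be its first symbol.

   In the example, the successive suffixes of $adbcbc$ give $bc,\ cbc,\ bcbc,\ cbc,\ bc,\ c$ and the empty string.

3. Let $r_a$ be the length of the longest common suffix of $x_a$ and $y_a$. Initialize positive integers $k(c)$, $c\in B$, to the least values satisfying
$$k(c_0)\ge|\sigma(s)|,\qquad k(c(a))\ge|x_a|-r_a\quad(a\in\Sigma).$$
Write $e(a)=k(c(a))-|x_a|+|y_a|$. While some $y_a$ has a symbol $c$ at a position $j\le e(a)$ with $j+k(c)-1>e(a)$, increase $k(c(a))$ by 1.

   In the example, $k(b)=2$ and $k(c)=1$.

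4. For $c\in B$, let $w_c$ be the prefix of $x_c$ of length $k(c)$. Factor the prefix of $y_a$ of length $e(a)$ as $w_{c_1}\cdots w_{c_m}$, and output the rule
$$[c(a)]\to a\,[c_1]\cdots[c_m].$$
The sentence type is $[c_0]$.

   In the example, writing $t$ for $[b]$ and $q$ for $[c]$, we obtain
$$a\mapsto(t/t)/q,\qquad b\mapsto t/q,\qquad c\mapsto q,\qquad d\mapsto q/t.$$

**Lemma 8** *If $D$ spans $G$, then UG runs in polynomial time and returns a grammar $G'$ with $\mathrm L(G')=\mathrm L(G)$. Two symbols have the same head in $G'$ if and only if they do in $G$.*

PROOF. For each $a$ there is a string $z_a$ such that
$$x_a=u_{h(a)}z_a,\qquad y_a=u(\beta_a)z_a.$$
Thus $c(a)=c_{h(a)}$, which proves the statement about heads. Also $\sigma(s)=u_t$.

We claim that $k(c_X)\le|u_X|$ throughout step 3. This holds initially, since $r_a\ge|z_a|$. If $k(c(a))=|u_{h(a)}|$, then $e(a)=|u(\beta_a)|$. Every occurrence of $c_Y$ in $u(\beta_a)$ begins an occurrence of $u_Y$ inside $u(\beta_a)$, so $a$ cannot cause an increase. This proves the claim, and step 3 stops after at most $n\ell$ increases.

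It follows that $w_{c_Y}$ is a nonempty prefix of $u_Y$, and that the prefix $y'_a$ of $y_a$ of length $e(a)$ is a prefix of $u(\beta_a)$. By the stopping condition, every occurrence of a symbol $c$ in $y'_a$ begins an occurrence of $w_c$ inside $y'_a$. So the factorization in step 4 can be read off from left to right. The initial inequalities give $w_{c_0}=u_t$, and they show that, for some $z'_a$,
$$x_a=w_{c(a)}z'_a,\qquad y_a=y'_az'_a.$$

Encode a stack of $G$ by $X\mapsto u_X$, and a stack of $G'$ by $[c]\mapsto w_c$. The following then hold in both grammars:

- The initial code is $u_t$.
- The symbol $a$ can be read exactly when the code begins with $c(a)$.
- Reading $a$ multiplies the code on the left by $y_ax_a^{-1}$, in the free group on $B$.
- The stack is empty exactly when its code is empty.

By induction, the two grammars read the same prefixes and reach the same codes. Hence they generate the same language. ■

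PROOF OF THEOREM 1(a). The first assertion is Lemma 8. The learner keeps a list of sentences with independent count vectors. When a new sentence is independent of the list, it adds the sentence and conjectures the result of UG on the list, over the symbols seen so far. If UG fails or exceeds its polynomial time bound, no new conjecture is issued. The list grows at most $n$ times, and after its last growth it spans the target. ■

The bound $n$ is optimal. The chain of languages $\{a_1\}\subset\{a_1,a_2\}\subset\cdots\subset\Sigma$ can force any successful learner to make $n$ conjectures.

### 4.2 The Polarized Case

With both directions present, a spanning sample no longer determines the language. The sample $\{acce,\ adcce\}$ spans each of the polarized grammars
$$t\to aCCE,\quad C\to c\mid dC,\quad E\to e;\qquad\qquad t\to ACCe,\quad A\to a\mid Ad,\quad C\to c.$$
Their languages are $ad^*cd^*ce$ and $ad^*cce$. We show that the missing information consists of one group element per symbol.

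Let $G$ be polarized. The *left links* are the left types, and the *right links* are the inverses of the right types. The links form a free basis of $\Gamma$. Let $M$ be the free monoid they generate. Define $\lambda_a,\nu_a\in M$ by
$$\begin{aligned}
\lambda_a&=h(a)^{-1}\alpha_a,&\nu_a&=\beta_a^{-1}&&\text{if $h(a)$ is a right type,}\\
\lambda_a&=\alpha_a,&\nu_a&=h(a)\beta_a^{-1}&&\text{if $h(a)$ is a left type.}
\end{aligned}$$
In either case $\varphi(a)=\lambda_a^{-1}\nu_a$. One may think of $a$ as popping $\lambda_a$ and pushing $\nu_a$.

**Definition** The *path* of $a_1\cdots a_m$ from $z_0\in\Gamma$ has the points $z_i=z_0\varphi(a_1\cdots a_i)$. The *base* of its $i$th step is $z_{i-1}\lambda_{a_i}^{-1}=z_i\nu_{a_i}^{-1}$.

**Lemma 9** *Suppose a path begins and ends in $M$, and each of its bases either lies in $M$ or is a point of the path. Then all its points and bases lie in $M$.*

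PROOF. Partially order $\Gamma$ by letting $x\le y$ when $y\in xM$. Suppose some point of the path lies outside $M$, and choose a minimal such point $x$. A base $b\le x$ cannot lie in $M$. So it is a point of the path, and equals $x$.

In the Cayley tree, each step descends to its base and then ascends, through vertices that are all above or equal to the base. A step that meets $x$ therefore has base $x$.

Deleting $x$ splits the tree into branches. Let $A$ be the union of the branches containing $xl$ for a right link $l$. Define $A'$ likewise for left links. There are three kinds of step:

- A step that does not meet $x$ stays in one branch.
- A step with base $x$ and a right head starts in $A$, and ends in $A$ or at $x$.
- A step with base $x$ and a left head starts in $A'$ or at $x$, and ends in $A'$.

So $A$ is never entered and $A'$ is never left. Moreover, the path reaches $x$ only from $A$ and leaves it only for $A'$. Since $x$ is an interior point of the path, the path begins in $A$ and ends in $A'$. Thus $x$ separates two members of $M$. But $M$ is connected in the tree and does not contain $x$, a contradiction. ■

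**Lemma 10** *If $\varphi(w)=t$ and all bases of the path of $w$ from $t^{-1}$ lie in $M$, then $w\in\mathrm L(G)$.*

PROOF. A *block* is a word $X^{-1}\gamma$, where $X$ is a right type and $\gamma$ is a string of left types. We prove the following by induction on $|w|$.

(∗) If the path of $w$ from $z\in M$ ends at 1 and has all its bases in $M$, then $z$ is a product of blocks $X_1^{-1}\gamma_1\cdots X_k^{-1}\gamma_k$, and $w=w_k\cdots w_1$ with $X_j\Rightarrow^*\gamma_jw_j$.

For empty $w$, take $k=0$. Otherwise let $w=aw'$ and $z=b\lambda_a$ with $b\in M$. Apply (∗) to $w'$ and $b\nu_a$. The final factor $\beta_a^{-1}$ of $\nu_a$ consists of blocks with empty $\gamma$. These account for a prefix $y$ of $w'$ such that $\beta_a\Rightarrow^*y$. Put $X=h(a)$, so that $X\Rightarrow^*\alpha_aay$.

CASE 1. $X$ is a right type. The remaining blocks make up $b$, and $z=bX^{-1}\alpha_a$. The new last block accounts for $ay$.

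CASE 2. $X$ is a left type. The remaining blocks make up $bX$. The last has the form $Y^{-1}\gamma X$, with $Y\Rightarrow^*\gamma Xy'$ for the next piece $y'$ of $w'$. In $z=b\alpha_a$ this block becomes $Y^{-1}\gamma\alpha_a$, and $Y\Rightarrow^*\gamma\alpha_aayy'$.

This proves (∗). Now take $z=t^{-1}$. ■

**Proposition 11** *A string $w$ is in $\mathrm L(G)$ if and only if $\varphi(w)=t$ and $\varphi(x)\lambda_a^{-1}\in V(w)$ whenever $w=xay$.*

PROOF. In a sentence, $\varphi(x)\lambda_a^{-1}$ is the point at one end of the constituent headed by that occurrence of $a$. It is the right end if $h(a)$ is a right type, and the left end otherwise. For the converse, apply Lemmas 9 and 10 to the path of $w$ from $t^{-1}$. ■

The learner does not know $\lambda_a^{-1}$, but it can keep every candidate that the data have not refuted, as in Valiant's (1984) algorithm for conjunctions.

**Definition** Put
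$$K_D(a)=\bigcap_{xay\in D}\varphi(x)^{-1}V(xay),$$
where the intersection is over all occurrences of $a$ in $D$. Let $H_D$ consist of the strings $w$ such that $\varphi(w)=t$ and $\varphi(x)K_D(a)\subseteq V(w)$ whenever $w=xay$.

PROOF OF THEOREM 1(b). The definition of $H_D$ does not depend on a choice of basis for $\Gamma$, and $t$ is the value of any member of $D$. Proposition 5 therefore supplies a polynomial-time recognizer. Clearly $D\subseteq H_D$. One direction of Proposition 11 gives $\lambda_a^{-1}\in K_D(a)$, and the other then gives $H_D\subseteq\mathrm L(G)$.

Each $K_D(a)$ has at most $\ell+1$ members, one of which is the identity and is never removed. Adding a rejected sentence to $D$ removes a member from some $K_D(a)$. This can happen at most $n\ell$ times. ■

To identify the language in the limit, rerun Proposition 5 whenever the rank of the data grows, and compute the sets $K_D(a)$ from all the data. This has polynomial update time and succeeds with probability at least $1-\delta$. The Appendix shows how to conjecture context-free grammars in place of recognizers.

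### 4.3 Random Sentences

We show that a random sample contains a spanning sample for a subgrammar that carries almost all the probability.

**Lemma 12** *Suppose a probabilistic grammar has expected sentence length at most $\mu$, and each symbol occurs in a random sentence with probability at least $\gamma>0$. If $f:\Sigma\to\mathbb Q$ does not vanish on all sentences, then $\pi(f\ne0)\ge\gamma^2/(4\mu)$.*

PROOF. Suppose $\pi(f\ne0)<\gamma^2/(4\mu)$. Let $F_X$ be the value of $f$ on a random yield of $X$. Let $F_a$ be $F_{h(a)}$ conditioned on the first rule being that of $a$.

Condition a random derivation on containing $a$, and take the first node in preorder that uses its rule. The subtree at this node is independent of the rest of the tree, and its contribution to $f$ is distributed as $F_a$. So the conditional probability of $f=0$ is at most the largest point probability of $F_a$. Hence $F_a$ takes some value $v_a$ with probability greater than $1-\gamma/(4\mu)\ge3/4$. In the same way, $F_X$ takes some value $v(X)$ with probability greater than $1-\gamma/(4\mu)$.

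The expected number of occurrences of $a$ is at least $\gamma$ and at most $\theta_a\mu$. If $v_a\ne v(h(a))$, then $F_{h(a)}$ would differ from $v(h(a))$ with probability at least $3\theta_a/4\ge3\gamma/(4\mu)$. So $v_a=v(h(a))$.

If a sum of two independent variables has a point probability above $3/4$, so does each summand. The most likely values then add, since $(3/4)^2>1/2$. Applying this repeatedly to the arguments of $a$ gives $v_a=f(a)+v(\alpha_a\beta_a)$. Thus $f=v\circ\varphi$. Finally $v(t)=0$, so $f$ vanishes on all sentences, a contradiction. ■

For $K\subseteq\Sigma$, let $G_K$ be the restriction of $G$ to $K$. Its language is $\mathrm L(G)\cap K^*$. We may assume $\varepsilon\le1$.

**Lemma 13** *Put $\eta=\varepsilon/(8n)$ and draw $m$ sentences. As long as some symbol occurs in at least one but fewer than $\eta m$ of the remaining sentences, delete the sentences containing it. Let $D$ be what remains, and let $K$ be its alphabet. If $m$ exceeds a suitable polynomial in $n,\mu,1/\varepsilon,\log(1/\delta)$, then with probability at least $1-\delta$, $D$ spans $G_K$ and $\pi(K^*)\ge1-\varepsilon/4$.*

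PROOF. At most $n\eta m$ draws are deleted, and $D$ consists of exactly the draws in $K^*$. Call $S\subseteq\Sigma$ *good* if $\pi(S^*)\ge1-\varepsilon/4$ and $\pi(S^*aS^*)\ge\eta/2$ for every $a\in S$. There are at most $(n+1)2^n$ events of these two forms. By Hoeffding's inequality, for polynomially large $m$ all their observed frequencies are within $\eta/2$ of their probabilities, except with probability $\delta/2$. In that case $K$ is good.

Fix a good $S$, and let $\zeta_X$ be the probability that a yield of $X$ lies in $S^*$. Conditioning $\pi$ on $S^*$ gives the distribution of $G_S$ with rule probabilities
$$\theta^S_a=\theta_a\,\zeta_{h(a)}^{-1}\prod_{Y\text{ in }\alpha_a\beta_a}\zeta_Y.$$
Its expected length is at most $2\mu$, and Lemma 12 applies with $\gamma=\eta/2$.

As long as the draws in $S^*$ do not span $G_S$, some $f$ vanishes on them but not on $\mathrm L(G_S)$. The next draw then lies in $S^*$ and raises their rank with probability at least $\eta^2/(64\mu)$. At most $n$ increases are needed. By the Chernoff bound, $O(\mu\eta^{-2}(n+\log(1/\delta)))$ draws suffice, except with probability $\delta2^{-n-1}$. Sum over all good $S$. ■

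PROOF OF THEOREM 2. We allow each of the following steps a failure probability that is a small constant fraction of $\delta$. By Markov's inequality, polynomially many draws have polynomial total length. Obtain $D$ and $K$ from Lemma 13.

In the polarized case, construct $H_D$ for $G_K$. Its definition imposes $R\le n(\ell+1)$ conditions, one for each pair $(a,g)$ with $g\in K_D(a)$. Draw $O((R/\varepsilon)\log(R/\delta))$ more sentences and add those in $K^*$. With the required probability, this removes every condition whose violators in $K^*$ have probability more than $\varepsilon/(2R)$. The resulting language is contained in $\mathrm L(G)$ and misses probability at most $\varepsilon/4+\varepsilon/2$.

In the unidirectional case, run UG on $D$. The probability of a sentence is the product of the probabilities of its symbols. So, by Lemma 8, the output and $G_K$ define the same distribution whenever their rules are given the same probabilities. Estimate $\theta^K_a$ by the frequency of $a$ among the occurrences of symbols with the same head in the retained draws.

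Put $\xi=\varepsilon/(4\mu)$. For a fixed good $S$ and type $X$, the rules chosen at $X$ in the draws from $S^*$ can be regarded as an initial segment of an independent sequence with distribution $\theta^S$. The empirical distribution of its first $j$ terms has total variation error above $\xi$ with probability at most $2^ne^{-2j\xi^2}$. Every type of $G_K$ is used at least $\eta m$ times. Summing over $S$, $X$ and $j\ge\eta m$ shows that, for polynomially large $m$, the estimates at all types are within $\xi$ with the required probability.

Couple the true and estimated derivations step by step. The expected number of true steps is at most $2\mu$, so the two diverge with probability at most $2\mu\xi=\varepsilon/2$. Conditioning on $K^*$ contributes a further error of at most $\varepsilon/4$. ■

## 5 Discussions

We return to arbitrary classical categorial grammars.

### 5.1 Learning from Disambiguated Strings

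Every context-free language without the empty string has a grammar in *Gaifman normal form*, with types only of the forms $X$, $X/Y$ and $(X/Y)/Z$ for primitive $X,Y,Z$ (Bar-Hillel, Gaifman, and Shamir 1960). Giving each lexical entry its own subscripted symbol makes such a grammar rigid, first-order and unidirectional. Theorem 1(a) gives the following.

**Corollary 14** *Grammars in Gaifman normal form, and hence all context-free languages without the empty string, are identifiable in the limit from disambiguated strings, with polynomial update time and at most one conjecture per lexical entry.*

Like Sakakibara's result, this covers all the languages by way of a normal form. Here the additional information is exactly the lexical information that Kanazawa proposed.

One may prefer to keep a given grammar, with its own structures. In a parse, an occurrence of a symbol $a$ of type $A$ acts as functor in a maximal, possibly empty, chain of applications. The chain produces a constituent of some type $C$, which is an argument on the left, an argument on the right, or the whole sentence. Count the last case as 'right', and call $(a,A,C,\text{side})$ the *use* of the occurrence. A lexical entry with $r$ arguments has at most $2(r+1)$ uses.

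**Corollary 15** *For every classical categorial grammar, the sentences in which different uses carry different arbitrary subscripts form the language of a polarized grammar. Theorem 1(b) and the first part of Theorem 2 therefore apply to them.*

PROOF. Take primitive types $C^{\rm left}$ and $C^{\rm right}$ for the subtypes $C$ of the given grammar, with sentence type $t^{\rm right}$. Give the use $(a,A,C,\text{side})$ the head $C^{\rm side}$. Its arguments are the types consumed on the way from $A$ to $C$, each marked with the side on which it is consumed. Discard uses that occur in no parse. The result is polarized, and its derivations correspond one-to-one to the original parses. ■

This corollary places no restriction on the order of the types or on the ambiguity of the original grammar.

### 5.2 Limits

Already two types per symbol appear to rule out efficient learning of the distribution. The parity construction of Kearns et al. (1994) can be written as a 2-valued grammar in Gaifman normal form. Fix $s\in\{0,1\}^r$ and put $t=q_{0,0}$. For each bit $x$ and $1\le i\le r$, give the symbol $x_i$ the two types
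$$q_{i-1,b}\,/\,q_{i,\,b\oplus s_ix}\qquad(b=0,1),$$
each rule having probability $1/2$. Let $q_{r,b}$ produce the final symbol $b_{r+1}$ with probability $3/4$, and the other final symbol otherwise.

The sentences are noisy examples of the parity function given by $s$. A probabilistic grammar within total variation distance $\varepsilon$ predicts that function on all but a fraction $4\varepsilon$ of the inputs. So the second part of Theorem 2 does not extend to 2-valued grammars unless noisy parity is learnable in polynomial time.

We have not settled the complexity of learning *all* rigid grammars from their plain strings. Proposition 5 holds for every first-order rigid grammar, but Proposition 11 uses polarization. For higher-order types the group loses more information, since every $A/A$ has value 1. Corollary 15 avoids both difficulties by using finer subscripts. Whether those can be dispensed with remains open.

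## Appendix: Context-Free Grammars as Conjectures

Let $G$ be polarized, let $D_0$ span $G$, and let $D_0\subseteq D\subseteq\mathrm L(G)$ with $D$ finite. For each value $g$ of a nonempty factor of a sentence in $D_0$, put
$$J_D(g)=\bigcap_{xzy\in D,\ \varphi(z)=g}\varphi(x)^{-1}V(xzy).$$
For each such factor $w$, write $T(w)=V(w)\cup J_D(\varphi(w))$. Call $w$ *admissible* if $\varphi(x)K_D(a)\subseteq T(w)$ whenever $w=xay$. Call an occurrence $w=xzy$ of a nonempty factor $z$ *replaceable* if $\varphi(x)J_D(\varphi(z))\subseteq T(w)$.

Define a context-free grammar $C_D$ with nonterminals $[g]$ and start symbol $[t]$. For admissible $w$, the nonterminal $[\varphi(w)]$ may be rewritten as $w$, with any disjoint replaceable occurrences $z$ replaced by $[\varphi(z)]$. These right-hand sides are the paths of an acyclic automaton on the positions of $w$. With auxiliary nonterminals, $C_D$ therefore has size polynomial in that of $D_0$.

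**Proposition 16** *$\mathrm L(C_D)\subseteq\mathrm L(G)$. As $D$ grows to exhaust $\mathrm L(G)$, the grammar $C_D$ changes a number of times polynomial in the size of $D_0$, and its final language is $\mathrm L(G)$.*

PROOF. Every string derived from $[g]$ has value $g$. In a derivation of $C_D$, give a node preceded by the terminal prefix $x$ the point $z=t^{-1}\varphi(x)$. We claim that $zJ_D(g)\subseteq M$ at each node $[g]$. At the root, this follows from $t^{-1}V(s)\subseteq M$ for $s\in D_0$, which holds by Proposition 11 and Lemma 9.

Suppose the claim holds at a node rewritten by means of $w$. Since $1,g\in J_D(g)$, the path of $w$ from $z$ begins and ends in $M$. By admissibility, its bases lie in $zV(w)\cup M$. Lemma 9 gives $zT(w)\subseteq M$. So the claim passes to the daughters, and every terminal introduced has its base in $M$. By Lemma 10, the derived string is a sentence.

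The sets $K_D(a)$ and $J_D(g)$ only shrink, and their initial total size is polynomial. This bounds the number of changes. Eventually they equal the corresponding intersections over all of $\mathrm L(G)$. Assume this stage has been reached.

For a symbol $a$, choose a constituent $w$ headed by $a$ in a sentence of $D_0$, and let $X=h(a)$. Take any sentence $s=xzy$ with $\varphi(z)=X$. Both ends of the tree edge $\{\varphi(x),\varphi(x)X\}$ are visited by $s$. By Lemma 2, some constituent of $s$ determines this edge. It has type $X$ and starts at the point $\varphi(x)$. Replacing it by $w$ gives a sentence $s'$ with
$$\varphi(x)^{-1}V(s')\subseteq V(w)\cup\varphi(x)^{-1}V(s).$$
The left side contains every translated set $K_D$ or $J_D$ that occurs in the tests for $w$. Intersecting over all choices of $s=xzy$ shows that these sets lie in $T(w)$. So $w$ is admissible and all its nonempty factors are replaceable. In particular, $C_D$ contains the rule $X\to\alpha_aa\beta_a$. Hence $\mathrm L(G)\subseteq\mathrm L(C_D)$. ■

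## References

Bar-Hillel, Y., C. Gaifman, and E. Shamir, 1960, On categorial and phrase-structure grammars, *Bulletin of the Research Council of Israel* **9F**, 1–16.

Béchet, D., 2003, k-valued link grammars are learnable from strings, in *Proceedings of Formal Grammar 2003*.

van Benthem, J., 1991, *Language in Action*, North-Holland, Amsterdam.

Bernstein, P. A. and N. Goodman, 1981, Power of natural semijoins, *SIAM Journal on Computing* **10**, 751–771.

Buszkowski, W. and G. Penn, 1990, Categorial grammars determined from linguistic data by unification, *Studia Logica* **49**, 431–454.

Clark, A. and F. Thollard, 2004, Partially distribution-free learning of regular languages from positive samples, in *Proceedings of COLING 2004*.

Costa Florêncio, C., 2002, Consistent identification in the limit of rigid grammars from strings is NP-hard, in *Proceedings of ICGI 2002*, Springer.

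Gold, E. M., 1967, Language identification in the limit, *Information and Control* **10**, 447–474.

Kanazawa, M., 1993, *Identification in the Limit of Categorial Grammars*, Report CS-R9351, CWI, Amsterdam.

Kearns, M., Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie, 1994, On the learnability of discrete distributions, in *Proceedings of the 26th ACM Symposium on Theory of Computing*, 273–282.

Khachiyan, L. G., 1979, A polynomial algorithm in linear programming, *Soviet Mathematics Doklady* **20**, 191–194.

Magnus, W., 1935, Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring, *Mathematische Annalen* **111**, 259–280.

Pentus, M., 1993, Lambek grammars are context free, in *Proceedings of the 8th IEEE Symposium on Logic in Computer Science*, 429–433.

Sakakibara, Y., 1992, Efficient learning of context-free grammars from positive structural examples, *Information and Computation* **97**, 23–60.

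Schwartz, J. T., 1980, Fast probabilistic algorithms for verification of polynomial identities, *Journal of the ACM* **27**, 701–717.

Seginer, Y., 2002, Fast learning from strings of 2-letter rigid grammars, in *Proceedings of ICGI 2002*, Springer.

Sleator, D. and D. Temperley, 1991, *Parsing English with a Link Grammar*, Report CMU-CS-91-196, Carnegie Mellon University.

Stallings, J., 1965, Homology and central series of groups, *Journal of Algebra* **2**, 170–181.

Valiant, L. G., 1984, A theory of the learnable, *Communications of the ACM* **27**, 1134–1142.

Yokomori, T., 2003, Polynomial-time identification of very simple grammars from positive data, *Theoretical Computer Science* **298**, 179–206. Erratum, **377** (2007), 282–283.

Yoshinaka, R., 2009, Learning efficiency of very simple grammars from positive data, *Theoretical Computer Science* **410**, 1807–1825.
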